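# Polynomial-time Two-way Homogeneity Pursuit for Bounded Quantile Autoregression on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-way grouped network quantile (TGNQ) autoregression, each of $N$ nodes has a latent susceptibility group and a latent influence group. Existing guarantees concern the global solution of a mixed integer program. We give a polynomial-time procedure that recovers the memberships exactly, with high probability, from $T^*(W)(\log N)^{O(1)}$ periods. Here $T^*(W)$ is an explicit spectral functional of the weighting matrix $W$. A minimax lower bound of order $T^*(W)/\log N$ holds network by network, so efficient computation costs at most logarithmic factors in panel length. We assume fixed and known model dimensions, bounded data, conditional independence across nodes, exogenous covariates, densities bounded below near the modeled quantiles, separated groups, and a few anchor nodes that identify the labels. No degree bound, stationarity or mixing condition is used. The exponent of the running time grows with the number of coefficients and the power of $\log N$ is large, so the result concerns tractability and is not a practical recommendation.

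*Keywords:* Computational complexity, Exact recovery, Network data, Quantile autoregression, Two-way group structure.

## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) and its autoregressive version (Koenker and Xiao, 2006) describe selected parts of a conditional distribution and leave the rest unspecified. Zhu et al. (2019) carried this approach to time series on a network, with coefficients common to all nodes. Latent groups are a standard way to relax such homogeneity (Bonhomme and Manresa, 2015; Ke et al., 2015; Su et al., 2016). Following the distinction between influence and susceptibility drawn by Aral and Walker (2012), Liu et al. (2024) introduced the TGNQ model. In it, the effect of node $j$ on a follower $i$ depends on the row group of $i$ and the column group of $j$.

Column memberships are difficult to compute. Each appears in the equations of many followers, and each of those equations contains many other unknown memberships. Liu et al. (2024) prove exact recovery for a global minimizer of the check loss followed by an exhaustive local refinement, when the panel is much longer than the largest out-degree. They report that coordinate descent is often trapped, propose a randomized remedy, and leave its justification and the computation on large networks open. Related grouped models are fitted by alternating updates (Zhu et al., 2025; Ren et al., 2026) or by mixed integer programming (Andreou et al., 2027). A spectral method has an exact recovery guarantee when the groups are the communities of a stochastic block model (Martin et al., 2026), but TGNQ groups need not be related to the edges. To our knowledge, it has not been determined whether efficient recovery requires a much longer panel than exhaustive search.

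In this work we show that it does not. Suppose that the model dimensions are fixed and known, the data are bounded and conditionally independent across nodes, and the density, exogeneity, separation and anchor conditions of Section 3.1 hold. Then a polynomial-time procedure recovers all memberships that enter the model once $T\ge T^*(W)(\log N)^{61}$, and every estimator needs order $T^*(W)/\log N$ periods in the minimax sense. The quantity $T^*(W)$, defined in (2.3), can equal one when out-degrees are of order $N^{1/3}$. On such a network we also show that coordinate descent has badly wrong fixed points for panel lengths up to order $N^{1/3}/\log N$.

Our procedure repeatedly halves the number of wrong column memberships. Each halving is a sparse regression whose design may be very ill-conditioned. Such problems are hard for general designs under complexity assumptions (Zhang et al., 2014). The closest positive results that we know of precondition the Lasso, assuming either few outlying eigenvalues or latent factors (Kelner et al., 2023, 2024) or a uniformly random support (Chandrasekaran et al., 2025). We borrow from them the idea of removing a small subspace and rescaling the columns. Here, however, the spectrum is arbitrary, the support is created by our own earlier mistakes, and the conditional mean need not be linear. We therefore learn the subspace from the responses, using the randomness of the lagged variables.

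Section 2 describes the model and the algorithms. Section 3 gives the recovery theorem and the lower bound, Section 4 treats inference, and Section 5 concludes. All proofs are in the supplementary material.

## 2 Homogeneity Pursuit with Learned Subspaces

### 2.1 Model and Notation

Node $i$ follows $n_i$ other nodes. Put $w_{ij}=1/n_i$ if $i$ follows $j$, and $w_{ij}=0$ otherwise. Let $y_t=(Y_{1t},\dots,Y_{Nt})^\top$, let $x_{it}\in\mathbb R^p$ be covariates, and let $\mathcal F_t$ be generated by the responses up to time $t$ and the covariates up to time $t+1$. At levels $\tau\in\{\tau_1,\dots,\tau_K\}$, the quantile of $Y_{it}$ given $\mathcal F_{t-1}$ is

$$Q_{it}(\tau)=\sum_{j=1}^N\theta_{g_ih_j}(\tau)w_{ij}Y_{j(t-1)}+\nu_{g_i}(\tau)Y_{i(t-1)}+x_{it}^\top\gamma_{g_i}(\tau).\tag{2.1}$$

The memberships are $\mathbb G=(g_i)\in[G]^N$ and $\mathbb H=(h_j)\in[H]^N$, and $\psi$ collects all coefficients. A superscript $0$ marks true values. Write $\varepsilon_{it}(\tau)=Y_{it}-Q^0_{it}(\tau)$ and $\theta_{gh}=(\theta_{gh}(\tau_k))_{k\le K}$. Let $B(\tau)$ be the matrix multiplying $y_{t-1}$ in (2.1), and let $\rho_\tau(u)=u\{\tau-I(u<0)\}$. The symbol $\circ$ denotes the entrywise product.

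Set $q_j=\sum_iw_{ij}^2$, $\mathcal J=\{j:q_j>0\}$, $q_{\min}=\min_{j\in\mathcal J}q_j$ and $n_{\max}=\max_in_i$. Column memberships outside $\mathcal J$ do not enter the model. *Exact recovery* means recovering $\mathbb G^0$ and $(h_j^0)_{j\in\mathcal J}$, each up to a permutation of labels.

Let $P_{\mathcal V}^\perp$ project onto the orthogonal complement of a subspace $\mathcal V$. Define the *soft rank* of a matrix $A$ with singular values $s_l$ by

$$\operatorname{rk}(A)=\min_{\mathcal V}\big\{\dim\mathcal V+\|P_{\mathcal V}^\perp A\|_F^2\big\}=\sum_l\min(s_l^2,1).\tag{2.2}$$

It cannot increase when columns are deleted or shrunk. With $W_S$ denoting the columns indexed by $S$, define

$$T^*=T^*(W)=\max_{\emptyset\ne S\subset\mathcal J}\frac{|S|}{\operatorname{rk}(W_S)}.\tag{2.3}$$

The ratio compares the number of unknown labels in $S$ with the number of effective measurements of them in one period. It is a soft version of the density in the matroid partition theorem of Edmonds (1965).

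**Proposition 1.** *For every network with at least one edge,*

$$\max(1,q_{\min}^{-1})\le T^*\le\max(n_{\max},q_{\min}^{-1})\le N^2,\qquad T^*\le\max(1,\|W\|^2)/q_{\min}.$$

Thus $T^*=d$ if all in-degrees and out-degrees equal $d$. In general, degrees are a poor guide to $T^*$.

**Example 1.** Take $m$ leaders, who follow nobody, and $m^3$ followers. If every follower follows every leader, then $W$ has rank one and $T^*=m$. Now let each follower omit one leader, with every leader omitted by $m^2$ followers. Then

$$W_{\mathcal J}^\top W_{\mathcal J}=\frac{m^2}{(m-1)^2}(\mathbf 1\mathbf 1^\top-I)^2\succeq I,$$

so $T^*=1$, although the degrees and the $q_j$ have barely changed.

### 2.2 Model Estimation

The procedure uses $G$, $H$, and the constants $M$ and $p_1$ of Section 3.1. It does not use $T^*$. We take $T\le N^4$, since by Proposition 1 further periods can be ignored. Put

$$L=\log N,\quad L_2=\lceil\log_2N\rceil+1,\quad \Lambda=L^7,\quad R=\lceil M^2L\rceil,\quad T_0=\Big\lfloor\frac{T}{40L_2^3(R+1)}\Big\rfloor.$$

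A *batch* consists of $R+1$ consecutive periods, of which the last $R$ are called *active*. A *block* consists of $T_0$ consecutive batches.

We use follow-the-regularized-leader (FTRL) in the following standard form (Shalev-Shwartz, 2012, Theorem 2.11). Let $\mathcal K\subset\mathbb R^d$, $d\ge3$, be compact, convex and contained in the $\ell_1$ ball of radius $R_1$. Let $f_1,\dots,f_n$ be convex and $R_2$-Lipschitz for the $\ell_1$ norm. Take as regularizer a suitable multiple of $\|\cdot\|^2_{1+1/\log d}$. FTRL computes $\alpha_b\in\mathcal K$ from $f_1,\dots,f_{b-1}$ by convex minimization, and

$$\sum_{b\le n}\{f_b(\alpha_b)-f_b(\alpha)\}\le CR_1R_2\sqrt{n\log d}\qquad\text{for all }\alpha\in\mathcal K.\tag{2.4}$$

#### 2.2.1 The Correction Algorithm

Suppose that $\psi$ and $\mathbb G$ are correct and at most $s$ column memberships are wrong. The residuals in one row group then have the form $v_t=A(\beta^0\circ y_{t-1})+\varepsilon_t$. Here $A$ holds the corresponding rows of $W$, and $\beta^0$ is $s$-sparse. Algorithm 1 estimates $\beta^0$ together with a small subspace in which the remaining error is allowed to be large.

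For a matrix $D$ with $N$ columns $d_j$ of norm at most one, let $\|r\|_D=\min\{\|u\|_1:Du=r\}$, with $\min\emptyset=\infty$. Define

$$\phi(z)=\arg\min_\phi\Big\{\tfrac12\|\phi-z\|^2+N^{-7}\sum_j\cosh(d_j^\top\phi)\Big\},\qquad \Gamma(z)=N^{-7}\sum_j\cosh\{d_j^\top\phi(z)\}\,d_jd_j^\top.$$

Let $\mathcal U(z)$ be spanned by the eigenvectors of $\Gamma(z)$ with eigenvalue above one, and put

$$\mathcal U_\sigma(r)=\sum_{l=0}^{L_2}\mathcal U\Big(\frac{\Lambda r}{2^l\sigma}\Big).\tag{2.5}$$

**Algorithm 1 (Correction).** The input is a matrix $A$ with columns $a_j$, a level $\tau$, an integer $1\le s\le N$, and $5L_2$ blocks of data $(v_t,y_{t-1})$. Set $\omega=s/T_0$, $\beta=0$, $\mathcal V=\{0\}$ and $\Pi=8M^2N$. While $\Pi>\Lambda^8\omega$, perform the following *stage* on the next block.

- **Step I (Normalization).** Set $P=P^\perp_{\mathcal V}$, $\ell_j=\|Pa_j\|^2+N^{-6}$ and $d_j=Pa_j/\sqrt{\ell_j}$. Define
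$$r_t(\mu,\alpha)=P\{\mu-A(\beta\circ y_{t-1})\}-D(\alpha\circ y_{t-1}),$$
$$e_t(\alpha)=\min_{\|\mu\|_\infty\le2M^2}\Big\{\sum_i\rho_\tau(v_{it}-\mu_i)+L\|r_t(\mu,\alpha)\|_D\Big\}.\tag{2.6}$$
- **Step II (Online fit).** Run FTRL on $\mathcal K=\{\alpha:\|\alpha\|^2\le\Pi,\ \|\alpha\|_1^2\le2s\Pi\}$. The loss of a batch is the sum of $e_t$ over its active periods. Draw a batch $b$ uniformly at random. For each of its active periods, let $\hat\mu_t$ solve (2.6) at $\alpha_b$, and put $\hat r_t=r_t(\hat\mu_t,\alpha_b)$.
- **Step III (Subspace update).** Add the $R$ subspaces $\mathcal U_\sigma(\hat r_t)$ to $\mathcal V$, where $\sigma=\Lambda^{-1}(\Pi/\omega)^{1/2}$. Let $\ell_j'$ be the weights of Step I for the enlarged subspace.
- **Step IV (Thresholding).** Clip $\beta_j+\alpha_{bj}/\sqrt{\ell_j}$ to $[-2M,2M]$ to obtain $\tilde\beta_j$. The new $\beta$ keeps the $s$ entries of $\tilde\beta$ with largest $\ell'_j\tilde\beta_j^2$ and is zero elsewhere. Halve $\Pi$.

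The output is the final pair $(\beta,\mathcal V)$.

Restarting an online method on shrinking sets and hard thresholding are established devices (Agarwal et al., 2012; Blumensath and Davies, 2009). Step III is what lets them work here without a conditioning assumption.

#### 2.2.2 The Membership Algorithm

Let $\zeta_g$ collect $\nu_g(\tau_k)$ and the first $p_1$ entries of $\gamma_g(\tau_k)$, for all $k$.

**Algorithm 2 (Memberships).** Divide the panel into three consecutive parts of length $\lfloor T/3\rfloor$.

- **Step I (Rows).** For each $i$ and $k$, run FTRL over the even periods of the first part. Use the losses $\rho_{\tau_k}\{Y_{it}-(y_{t-1}^\top,x_{it}^\top)\eta\}$ on the set $\|\eta\|_1\le(p+2)M$. Average the iterates, and collect the coefficients of $Y_{i(t-1)}$ and of the first $p_1$ covariates in $\hat\zeta_i$. Link nodes whose $\hat\zeta_i$ are within $1/(2M)$. The connected components define $\hat{\mathbb G}$. If there are not $G$ components, stop with an arbitrary output.
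- **Step II (Columns).** For each $\psi$ in a grid of mesh $N^{-8}$ on $[-M,M]^{KG(H+p+1)}$, make $2L_2$ *runs*. A run starts from $h_j\equiv1$ and $s=N$, and repeats the following *phase* while $s\ge1$.
  1. For each $g$ and $k$, apply Algorithm 1 to the rows of $W$ in group $g$ and to their level-$\tau_k$ residuals under $(\psi,\hat{\mathbb G},\mathbb H)$. Call the output $(\beta^{gk},\mathcal V_{gk})$.
  2. Let $\ell_{gj}$ be the squared distance from column $j$ of these rows to $\sum_k\mathcal V_{gk}$. Replace every $h_j$ by a minimizer over $h$ of
  $$\sum_{g,k}\ell_{gj}\{\theta_{gh_j}(\tau_k)+\beta_j^{gk}-\theta_{gh}(\tau_k)\}^2,\tag{2.7}$$
  and replace $s$ by $\lfloor s/2\rfloor$.

  Successive phases and runs use successive blocks of the second part. Different $\psi$, $g$ and $k$ share these blocks. Each run produces a candidate $(\psi,\mathbb H)$.
- **Step III (Selection).** Return $\hat{\mathbb G}$ and the candidate $(\hat\psi,\hat{\mathbb H})$ with the smallest check loss on the third part, summed over nodes and levels.

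Step II uses at most $10L_2^3$ blocks, which fit in the second part. Altogether the procedure solves $N^{O(KG(H+p+1))}$ convex programs and symmetric eigenproblems, each of size polynomial in $N$. We follow the usual convention of treating these as solved exactly in polynomial time.

## 3 Theoretical Properties

### 3.1 Technical Conditions

The integers $G,H,K,p$ and the constant $M\ge2$ are fixed and known.

**Assumption 1 (Conditional Distribution).** Given $\mathcal F_{t-1}$, the variables $Y_{1t},\dots,Y_{Nt}$ are independent. Each $\varepsilon_{it}(\tau_k)$ has a conditional density that is at least $1/M$ on $[-1/M,1/M]$.

**Assumption 2 (Bounds and Covariates).** All responses, covariates and coefficients lie in $[-M,M]$. Given $\mathcal F_{t-1}$, the collection $(x_{i(t+1)})_{i\le N}$ is independent of $y_t$. For a known $p_1\in\{0,\dots,p\}$, we have $\operatorname{cov}(x_{i(t+1)}\mid\mathcal F_{t-1})\succeq M^{-1}\operatorname{diag}(I_{p_1},0)$.

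**Assumption 3 (Group Differences).** For $g\ne g'$, $\|\zeta^0_g-\zeta^0_{g'}\|\ge1/M$. For every $g$ and $h\ne h'$, $\|\theta^0_{gh}-\theta^0_{gh'}\|\ge1/M$.

**Assumption 4 (Anchors).** Put $q_{gj}=\sum_{i:g_i^0=g}w_{ij}^2$. Call $j$ an *anchor* if $q_{gj}\ge1/(MT^*)$ for every $g$. Each column group contains an anchor.

Apart from Assumptions 1 and 2, the conditional laws may depend arbitrarily on the node, the time and the past. Taking $p_1=0$ allows any bounded nonrandom covariates. Assumption 3 is a fixed-gap form of the separation condition of Liu et al. (2024).

When $G=1$, every node of $\mathcal J$ is an anchor by Proposition 1. For $G>1$, some overlap is necessary. If two row groups follow disjoint sets of nodes, the column labels can be permuted on one of these sets, together with the matching coefficients, without changing (2.1).

Our conditions and those of Liu et al. (2024) are not nested. They allow sub-Weibull tails, contemporaneous dependence and shrinking gaps, and they select $G$ and $H$ from the data. They require stationarity, mixing, and $T^{\gamma_3}\gg n_{\max}\log(NK)$ for some $\gamma_3<1$. Their group ratio condition also forces a fixed share of the nodes to have bounded out-degree.

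### 3.2 Membership Recovery in Polynomial Time

We first state what one correction achieves.

**Proposition 2.** *Let Assumptions 1 and 2 hold, with $N$ sufficiently large and $1\le T_0\le N^4$. Let $A$ consist of some rows of $W$, and let $\varepsilon_t$ hold their errors at a modeled level $\tau$. Suppose that*

$$v_t=A(\beta^0\circ y_{t-1})+\varepsilon_t+\iota_t,\qquad\|\iota_t\|_1\le N^{-6},$$

*where $A$ and $\beta^0$ are determined before the first block, $\beta^0$ is $s$-sparse and $\|\beta^0\|_\infty\le2M$. With conditional probability at least $1-CL^{-3/2}$ given the past, Algorithm 1 returns a pair with*

$$\dim\mathcal V+\sum_j\|P_{\mathcal V}^\perp a_j\|^2(\beta_j-\beta_j^0)^2\le2\Lambda^8s/T_0.$$

By (2.2), the columns still misclassified after a phase have soft rank at most $C\Lambda^8s/T_0$. By (2.3), their number is at most $T^*$ times this. Iterating gives the main result.

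**Theorem 1.** *There are constants $N_0$ and $C$, depending only on $(M,G,H,K,p)$, with the following property. Let $N\ge N_0$, let Assumptions 1–4 hold, and let*

$$T^*(W)(\log N)^{61}\le T\le N^4.$$

*With probability at least $1-N^{-1}$, Algorithm 2 achieves exact recovery, and its fitted transition matrices satisfy*

$$\sum_{k=1}^K\|\hat B(\tau_k)-B^0(\tau_k)\|_F^2\le\frac{C\log N}{T}.\tag{3.1}$$

The memberships are arbitrary subject to Assumption 4, and the groups need not be balanced. On the second network of Example 1, polylogarithmically many periods suffice, although each follower's equation contains about $N^{1/3}$ unknown column labels. We have not tried to reduce the exponent 61.

### 3.3 A Lower Bound on the Panel Length

**Theorem 2.** *Let $H\ge2$, $p\ge1$ and $p_1=0$, and let $M$ be sufficiently large in terms of $G$, $H$ and the quantile levels. Fix any network and any row partition that has at least $H+1$ anchors. There is a family of models satisfying Assumptions 1–4 and differing only in $\mathbb H^0$, for which the following holds. If*

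$$T\le c\,T^*(W)/\log N,$$

*then every estimator fails to achieve exact recovery with probability above $0.1$ under some member of the family. The constant $c>0$ depends only on $H$ and the quantile levels.*

The estimator in Theorem 2 may know $\psi^0$ and $\mathbb G^0$ and use unlimited computation. For $G=1$, the theorem covers every network with more than $H$ followed nodes. In this model class, the minimax panel lengths with and without a polynomial-time restriction therefore differ by a factor of at most $C(\log N)^{62}$.

### 3.4 Local Minima of Coordinate Descent

Updating one membership at a time can stall on much longer panels.

**Proposition 3.** *Take the second network of Example 1, for which $T^*=1$. Let $G=K=1$, $H=2$, $\tau_1=1/2$, $(\theta_{11},\theta_{12})=(0,1/2)$ and $\nu=\gamma=0$. Let the errors and initial values be independent and uniform on $[-1,1]$, and draw the leaders' memberships uniformly at random. Suppose that $(\log m)^2\le T\le m/(20\log m)$. With probability tending to one as $m\to\infty$, there is a membership vector that has at least $m/4$ errors under either labeling, and at which every change of a single leader's membership strictly increases the check loss evaluated at $\psi^0$.*

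Such a vector is a fixed point of the column update in the vanilla algorithm of Liu et al. (2024). The proposition does not say that a particular initialization reaches it, and it makes no claim about their enhanced algorithm.

## 4 Model Inference

After Algorithm 2, one can minimize the check loss over $\psi$ on the whole panel with the estimated memberships held fixed. This is an ordinary quantile regression. On the event of exact recovery it is the problem solved by an oracle who knows the memberships, which gives the following.

**Corollary 1.** *Under the conditions of Theorem 1, the refitted and oracle problems have the same minimizers, up to relabeling, with probability at least $1-N^{-1}$.*

Hence any limit distribution of the oracle estimator also holds for the refitted estimator, and the coverage of any confidence set built from that fit changes by at most $N^{-1}$. Neither a global mixed integer solution nor an exhaustive refinement is needed.

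## 5 Conclusion

Under Assumptions 1–4, the functional $T^*(W)$ gives the minimax panel length for two-way membership recovery up to logarithmic factors, and this length is attainable in polynomial time for fixed model dimensions. The procedure is not practical as it stands, and we report no numerical results. Removing the coefficient grid and reducing the logarithmic factor are natural next steps. Contemporaneous dependence, heavy tails and unknown group numbers are also left open.

## Supplementary Material

### A Preliminaries

In Sections A–D, $C$ and $c$ are positive constants depending only on $(M,G,H,K,p)$, and $N$ is sufficiently large. The algorithm's random draws are independent of the data and are added to the filtration when they are made.

Let $F$ be the conditional distribution function of $\varepsilon=\varepsilon_{it}(\tau)$. For $|\delta|\le\bar\delta$ with $\bar\delta\ge1$, Assumption 1 gives

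$$E\{\rho_\tau(\varepsilon-\delta)-\rho_\tau(\varepsilon)\mid\mathcal F_{t-1}\}=\int_0^\delta\{F(u)-\tau\}\,du\ge\frac{\delta^2}{2M^2\bar\delta}.\tag{A.1}$$

Indeed, the integral is at least $\delta^2/(2M)$ for $|\delta|\le1/M$, and by convexity it is at least $|\delta|/(2M^2)$ otherwise. Assumption 1 also gives

$$\operatorname{var}(Y_{it}\mid\mathcal F_{t-1})\ge2/(3M^4).\tag{A.2}$$

We use the contraction inequality with an offset (Meir and Zhang, 2003). For independent random signs $\epsilon_i$, 1-Lipschitz functions $f_i$, any function $\Omega$ and any index set of vectors $\delta$,

$$E\sup_\delta\Big\{\sum_i\epsilon_if_i(\delta_i)-\Omega(\delta)\Big\}\le E\sup_\delta\Big\{\sum_i\epsilon_i\delta_i-\Omega(\delta)\Big\}.\tag{A.3}$$

Finally, $f_0(x)=\cos^2(\pi x/2)$ is a symmetric density on $[-1,1]$ that vanishes at the endpoints. Its score $-f_0'/f_0$ has mean zero and variance $\pi^2$.

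### B Learning a Subspace from One Residual Vector

In this section $D$ has $N$ columns of norm at most one. Thus $\|r\|\le\|r\|_D$ and $\langle v,r\rangle\le\|D^\top v\|_\infty\|r\|_D$ for $r$ in the range of $D$.

**Lemma 1.** *The map $\phi$ is smooth, with Jacobian $J(z)=\{I+\Gamma(z)\}^{-1}$. Moreover:*

*(a) $P^\perp_{\mathcal U(z)}\preceq2J(z)$.*

*(b) If $\|z\|\le N^2$, then $\|D^\top\phi(z)\|_\infty\le CL$ and $\dim\mathcal U(z)\le CL\|z\|_D+N^{-6}$.*

*(c) $\|J(z)-J(z')\|_F\le\|z-z'\|$ for all $z,z'$.*

Part (c) is an analogue of the strong self-concordance of Laddha et al. (2020).

*Proof.* Put $t_j=d_j^\top\phi$. The first-order condition is $z=\phi+N^{-7}\sum_j\sinh(t_j)d_j$. Its right side has Jacobian $I+\Gamma$ in $\phi$, so the inverse function theorem gives the first claim. On $\mathcal U(z)^\perp$ the eigenvalues of $J$ are at least $1/2$, which proves (a).

Taking the inner product of the first-order condition with $\phi$ yields

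$$N^{-7}\sum_jt_j\sinh t_j=\langle\phi,z\rangle-\|\phi\|^2.$$

The right side is at most $\|z\|^2/4$, so $\max_j|t_j|\le CL$. It is therefore also at most $CL\|z\|_D$. Since $\cosh t\le1+t\sinh t$ and $\dim\mathcal U(z)\le\operatorname{tr}\Gamma(z)$, part (b) follows.

For (c), differentiate in a direction $v$. Then $\dot J=-J\dot\Gamma J$, where $\dot\Gamma=\sum_jc_j'(d_j^\top Jv)d_jd_j^\top$ and $|c_j'|\le c_j:=N^{-7}\cosh t_j$. For any matrix $X$ with $\|X\|_F=1$,

$$|\langle X,\dot J\rangle|\le\sum_jc_j|d_j^\top Jv|\,\|XJd_j\|\le(v^\top J\Gamma Jv)^{1/2}\{\operatorname{tr}(XJ\Gamma JX^\top)\}^{1/2}\le\|v\|.$$

Here we used $\|Jd_j\|\le1$ and $J\Gamma J\preceq I$. Integrating along a segment proves (c). ∎

The next lemma is the main step. It uses the integration by parts of Stein (1981), which also underlies degrees-of-freedom formulas for the Lasso (Tibshirani and Taylor, 2012).

**Lemma 2.** *Let $\sigma\ge\Lambda$ and $U=D\operatorname{diag}(u)$, with $\|u\|^2\le\Pi\le N^2$. Let $r=r_0+U\xi$, where $r_0$ is fixed and the coordinates of $\xi$ are independent with density $f_0$. Let $\hat r$ have any joint distribution with $\xi$. Suppose that $\|r\|\le N^2$ and $\|\hat r\|_D\le N^2$ almost surely. Then $\mathcal U=\mathcal U_\sigma(\hat r)$ satisfies*

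$$\dim\mathcal U\le CL\Lambda\|\hat r\|_D/\sigma+N^{-5},\tag{B.1}$$

$$E\|P_{\mathcal U}^\perp U\|_F^2\le CL^2\Big\{\frac\Pi\Lambda+\Lambda\big(\Pi\,E\|\hat r-r\|^2\big)^{1/2}+\sigma E\|\hat r\|_D\Big\}+N^{-5}.\tag{B.2}$$

*Proof.* Summing Lemma 1(b) over the scales in (2.5) gives (B.1).

For $0\le l\le L_2$, let $P_l$ project onto the right singular vectors of $U$ with singular values in $(2^l\sigma,2^{l+1}\sigma]$. Put $U_l=UP_l$ and $U_*=U-\sum_lU_l$. Since $\|U\|_F^2\le\Pi\le N^2$, we have $\|U_*\|\le\sigma$. Also,

$$\|P_{\mathcal U}^\perp U\|_F^2\le\|U_*\|_F^2+\sum_l\|P_{\mathcal U}^\perp U_l\|_F^2.$$

*Small singular values.* Let $v=U_*\xi$. Then $E\langle v,r\rangle=\operatorname{var}(\xi_1)\|U_*\|_F^2$ and $E\|v\|^2\le\Pi$. On the other hand,

$$\langle v,r\rangle\le\|v\|\,\|r-\hat r\|+\|D^\top v\|_\infty\|\hat r\|_D.$$

As $\|U_*^\top d_j\|\le\sigma$, Hoeffding's inequality gives $P(\|D^\top v\|_\infty>\sigma L)\le2Ne^{-L^2/2}$. The last product in the display never exceeds $N^4$. Hence

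$$\|U_*\|_F^2\le C\big(\Pi\,E\|\hat r-r\|^2\big)^{1/2}+CL\sigma E\|\hat r\|_D+N^{-5}.$$

*Large singular values.* Fix $l$ and put $\lambda=2^l\sigma/\Lambda\ge1$. The vector field $\xi\mapsto P_lU^\top\phi(r/\lambda)$ has divergence $\lambda^{-1}\operatorname{tr}\{U_l^\top J(r/\lambda)U_l\}$. Let $\varsigma$ be the vector of scores of the $\xi_j$. Integration by parts gives

$$E\operatorname{tr}\{U_l^\top J(r/\lambda)U_l\}=\lambda E\langle P_l\varsigma,U^\top\phi(r/\lambda)\rangle.$$

Lemma 1(b) gives $\|U^\top\phi(r/\lambda)\|\le CL\sqrt\Pi$. Also, $E\|P_l\varsigma\|^2=\pi^2\operatorname{rank}(P_l)\le\pi^2\Pi/(2^l\sigma)^2$. The last display is therefore at most $CL\Pi/\Lambda$.

By Lemma 1(c), replacing $r$ with $\hat r$ changes the trace by at most

$$\lambda^{-1}\|\hat r-r\|\,\|U_lU_l^\top\|_F\le\lambda^{-1}\|\hat r-r\|\,2^{l+1}\sigma\sqrt\Pi=2\Lambda\sqrt\Pi\,\|\hat r-r\|.$$

Since $\mathcal U\supset\mathcal U(\hat r/\lambda)$, Lemma 1(a) now gives

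$$E\|P_{\mathcal U}^\perp U_l\|_F^2\le CL\Pi/\Lambda+4\Lambda\sqrt\Pi\,E\|\hat r-r\|.$$

Summing over the $L_2+1$ values of $l$ proves (B.2). ∎

### C Proof of Proposition 2

Call the state at the start of a stage *valid* if

$$\sum_j\ell_j(\beta_j-\beta_j^0)^2\le\Pi,\qquad\dim\mathcal V\le\Lambda^4\omega.\tag{C.1}$$

The initial state is valid because $\|A\|_F^2\le N$. Throughout, $\beta$ is $s$-sparse and $\|\beta\|_\infty\le2M$. Since $\omega\ge N^{-4}$, there are at most $5L_2$ stages.

Condition on the past at the start of a stage with a valid state. Put $\chi=\sqrt{\omega\Pi}$. Since $\Pi>\Lambda^8\omega$,

$$\dim\mathcal V\le\Lambda^4\omega\le\chi\le\Pi/\Lambda^4,\qquad\sigma\ge\Lambda^3,\qquad\sigma\chi=\Pi/\Lambda,\qquad\chi/\sigma=\Lambda\omega.\tag{C.2}$$

Define $\alpha_j^0=\sqrt{\ell_j}(\beta_j^0-\beta_j)$. This vector is $2s$-sparse, so (C.1) gives $\alpha^0\in\mathcal K$.

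**Step 1: one period.** Let $\alpha\in\mathcal K$ be $\mathcal F_{t-1}$-measurable. The vector $\mu_t^0=A(\beta^0\circ y_{t-1})$ is feasible in (2.6). Let $\hat\mu_t$ be a solution, and write

$$r_t=r_t(\mu_t^0,\alpha)=D\{(\alpha^0-\alpha)\circ y_{t-1}\},\qquad\hat\delta=\hat\mu_t-\mu_t^0,\qquad\hat r_t=r_t+P\hat\delta.$$

We have $\|r_t\|_D\le2M\sqrt{2s\Pi}\le CN$. Comparison with $\mu_t^0$ gives $L\|\hat r_t\|_D\le CN+L\|r_t\|_D$. Thus both norms are at most $N^2$.

Work conditionally on $\mathcal F_{t-1}$. Put $f_i(x)=\rho_\tau(\varepsilon_{it}-x)-\rho_\tau(\varepsilon_{it})$, with conditional mean $\bar f_i(x)$. By (A.1), $\bar f_i(x)\ge2c_0x^2$ for $|x|\le4M^2$, where $c_0=1/(16M^4)$. Define

$$\Omega(\delta)=c_0\|\delta\|^2+\tfrac L2\|r_t+P\delta\|_D,\qquad Z=\sup_\delta\Big\{\sum_i(\bar f_i-f_i)(\delta_i)-\Omega(\delta)\Big\}.$$

The supremum is over all $\delta$ with $\|\mu_t^0+\delta\|_\infty\le2M^2$ and $\|r_t+P\delta\|_D\le N^2$. This set contains $\hat\delta$. Since $e_t(\alpha^0)\le\sum_i\rho_\tau(\varepsilon_{it})+N^{-6}$,

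$$e_t(\alpha)-e_t(\alpha^0)\ge\sum_if_i(\hat\delta_i)+L\|\hat r_t\|_D-2N^{-6}\ge\Omega(\hat\delta)-Z-2N^{-6}.$$

The $f_i$ are conditionally independent and 1-Lipschitz. Symmetrization and (A.3) give

$$EZ\le E\sup_\delta\{2\langle\epsilon,\delta\rangle-\Omega(\delta)\}.$$

Write $\delta=(I-P)\delta+(r_t+P\delta)-r_t$. The expression in braces is then at most

$$c_0^{-1}\|(I-P)\epsilon\|^2+N^2\big(2\|D^\top\epsilon\|_\infty-L/2\big)_+-2\langle\epsilon,r_t\rangle.$$

The first term has mean $\dim\mathcal V/c_0$ and the third has mean zero. The second has mean at most $N^{-6}$, because $\|D^\top\epsilon\|_\infty\le\sqrt N$ and $P(\|D^\top\epsilon\|_\infty>L/4)\le2Ne^{-L^2/32}$. Using (C.2), we conclude that

$$E\big(\|\hat r_t-r_t\|^2+\|\hat r_t\|_D\mid\mathcal F_{t-1}\big)\le c_0^{-1}E\{e_t(\alpha)-e_t(\alpha^0)\mid\mathcal F_{t-1}\}+C\chi.\tag{C.3}$$

**Step 2: a random batch.** Each $e_t$ is convex, being a partial minimum of a jointly convex function. It is $LM$-Lipschitz for the $\ell_1$ norm. By (2.4), the average regret per batch against $\alpha^0$ is at most $CRL\sqrt{s\Pi L/T_0}\le CL^{5/2}\chi$. Sum (C.3) over active periods and average over batches. For the randomly selected batch $b$, this gives

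$$E\sum_{t\in b}\big(\|\hat r_t-r_t\|^2+\|\hat r_t\|_D\big)\le CL^{5/2}\chi,\tag{C.4}$$

where $t\in b$ ranges over its active periods.

**Step 3: extracting smooth randomness.** Fix a batch and put $u=\alpha^0-\alpha_b$, so that $\|u\|^2\le4\Pi$. Because the first period of a batch is inactive, $u$ is $\mathcal F_{t-2}$-measurable for every active $t$.

Given $\mathcal F_{t-2}$, the density of $Y_{j(t-1)}$ dominates $M^{-2}$ times the density of $Q^0_{j(t-1)}(\tau_1)+\xi_j/M$, where $\xi_j\sim f_0$. We use the splitting device of Nummelin (1978). With independent auxiliary uniforms, mark $(j,t)$ with probability equal to the ratio of this subdensity to the full density at $Y_{j(t-1)}$. Let $I_{jt}$ indicate a mark, and write $I_t=(I_{jt})_j$. The marks are used only in the proof.

Given $\mathcal F_{t-2}$ and all earlier marks, $I_{jt}=1$ with probability $M^{-2}$. Hence a given $j$ remains unmarked throughout the batch with conditional probability $(1-M^{-2})^R\le N^{-1}$.

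Now condition on $\mathcal F_{t-2}$, on $I_t$, and on the unmarked coordinates of $y_{t-1}$. By conditional independence, $r_t$ has the form $r_0+U_t\xi$ of Lemma 2, with

$$U_t=D\operatorname{diag}(u\circ I_t/M),\qquad\|u\circ I_t/M\|^2\le\Pi.$$

Let $\mathcal U_t=\mathcal U_\sigma(\hat r_t)$, and let $P'$ project onto the complement of the enlarged subspace. Comparing columns gives

$$\|P'D\operatorname{diag}(u)\|_F^2\le M^2\sum_{t\in b}\|P^\perp_{\mathcal U_t}U_t\|_F^2+\sum_{j\text{ never marked}}u_j^2.$$

Apply (B.2) conditionally to each term of the first sum, and average over the batch index. Jensen's inequality, the Cauchy–Schwarz inequality, (C.4) and (C.2) yield

$$E\|P'D\operatorname{diag}(u)\|_F^2\le CL^2\Big\{\frac{R\Pi}\Lambda+\Lambda(R\Pi L^{5/2}\chi)^{1/2}+\sigma L^{5/2}\chi\Big\}+\frac{CR}{N^5}+\frac{4\Pi}N\le\frac{CL^{9/2}\Pi}{\Lambda}.$$

By (B.1), (C.4) and (C.2), the expected increase in $\dim\mathcal V$ is at most $CL^{7/2}\Lambda^2\omega$. Recall that $\Lambda=L^7$. By Markov's inequality, with probability at least $1-CL^{-5/2}$,

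$$\|P'D\operatorname{diag}(u)\|_F^2\le\Pi/16\quad\text{and}\quad\dim\mathcal V\text{ increases by at most }\Lambda^3\omega.\tag{C.5}$$

**Step 4: thresholding.** Clipping does not increase the error in any coordinate, and $P'a_j=\sqrt{\ell_j}P'd_j$. On the event (C.5),

$$\sum_j\ell_j'(\tilde\beta_j-\beta_j^0)^2\le\|P'D\operatorname{diag}(u)\|_F^2+16M^2N^{-5}\le\Pi/8.$$

The new $\beta$ is a closest $s$-sparse vector to $\tilde\beta$ in the $\ell'$-weighted norm. Since $\beta^0$ is $s$-sparse, thresholding at most doubles the distance to $\beta^0$. The new squared error is thus at most $\Pi/2$.

If (C.5) holds at every stage, the dimension never exceeds $5L_2\Lambda^3\omega\le\Lambda^4\omega$, so (C.1) persists. The total failure probability is at most $CL^{-3/2}$. At termination $\Pi\le\Lambda^8\omega$, which proves the proposition. ∎

### D Proof of Theorem 1

**Step 1: row memberships.** Fix $i$ and $k$. The true coefficient vector $\eta^0$ lies in the FTRL domain, and the iterate $\eta_t$ used in an even period $t$ is $\mathcal F_{t-2}$-measurable. Let $X_t$ be its loss minus the loss of $\eta^0$. Then $|X_t|\le C$, and (2.4) gives $\sum_tX_t\le C\sqrt{TL}$.

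Let $\zeta(\eta)$ extract the own-lag coefficient and the first $p_1$ covariate coefficients. By (A.1), (A.2) and Assumption 2,

$$E(X_t\mid\mathcal F_{t-2})\ge c\operatorname{var}\{(y_{t-1}^\top,x_{it}^\top)(\eta_t-\eta^0)\mid\mathcal F_{t-2}\}\ge c\|\zeta(\eta_t)-\zeta(\eta^0)\|^2.$$

Apply Azuma's inequality along the even periods, then Jensen's inequality, and then a union bound over $i$ and $k$. With probability at least $1-N^{-2}$,

$$\max_i\|\hat\zeta_i-\zeta^0_{g_i^0}\|^2\le C\sqrt{L/T}\le(5M)^{-2}.$$

By Assumption 3, two nodes are then linked exactly when they share a row group. All $G$ groups are nonempty by Assumption 4. From now on we work on this event and relabel so that $\hat{\mathbb G}=\mathbb G^0$.

**Step 2: the list contains a correct candidate.** Let $\psi$ be a grid point within $N^{-8}$ of $\psi^0$ in every coordinate. It satisfies $\|\theta_{gh}-\theta_{gh'}\|\ge1/(2M)$ for $h\ne h'$.

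Suppose that a phase starts with at most $s$ errors on $\mathcal J$. For each $(g,k)$, Proposition 2 applies with

$$\beta_j^{0,gk}=\{\theta_{gh_j^0}(\tau_k)-\theta_{gh_j}(\tau_k)\}\,I(j\in\mathcal J),$$

because the grid error contributes $\|\iota_t\|_1\le CN^{-7}$. Assume that all $GK$ calls succeed, and let $S\subset\mathcal J$ be the set of errors after the phase. For $j\in S$, the rule (2.7) and the triangle inequality give

$$\frac1{4M^2}\sum_g\ell_{gj}\le4\sum_{g,k}\ell_{gj}(\beta_j^{gk}-\beta_j^{0,gk})^2.$$

Note that $\ell_{gj}$ is no larger than the squared distance from the same column to any single $\mathcal V_{gk}$. Using the subspace $\bigoplus_g\sum_k\mathcal V_{gk}$ of $\mathbb R^N$ in (2.2), we obtain

$$\frac{|S|}{T^*}\le\operatorname{rk}(W_S)\le\sum_{g,k}\dim\mathcal V_{gk}+\sum_{j\in S}\sum_g\ell_{gj}\le\frac{C\Lambda^8s}{T_0}.$$

Now $\Lambda^8=L^{56}$ and $T_0\ge cT/L^4\ge cT^*L^{57}$. Therefore $|S|\le s/2$, and so $|S|\le\lfloor s/2\rfloor$.

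A run has at most $L_2$ phases. Given the past, it ends without errors with probability at least $1-CL^{-1/2}\ge1/2$. Hence one of the $2L_2$ runs succeeds with probability at least $1-N^{-2}$.

**Step 3: selection.** Condition on the first two parts of the panel and on the algorithm's draws. There are at most $N^C$ candidates. For a candidate, let $\delta_t\in\mathbb R^{NK}$ be its fitted quantiles minus the true ones. Let $V=\sum_t\|\delta_t\|^2$, and let $X$ be its check loss minus that of the truth. Both sums run over the third part.

Apply (A.1) and Hoeffding's lemma to each node's loss, summed over the $K$ levels. With conditional independence across nodes, iterated conditioning gives constants $c_1,c_2>0$ such that

$$E\exp\{-c_1(X-c_2V)\}\le1.$$

So, with probability at least $1-N^{-2}$, every candidate has $X\ge c_2V-CL$. The candidate from Step 2 has $X\le CNT\cdot N^{-8}\le1$. The selected candidate therefore has $V\le CL$.

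For a fixed candidate, stack the matrices $B(\tau_k)-B^0(\tau_k)$ into $\Delta$. Then $\delta_t$ equals $\Delta y_{t-1}$ plus a function of the time-$t$ covariates. Condition on these covariates and on $\mathcal F_{t-2}$, and let $y'$ be an independent copy of $y_{t-1}$. By (A.2), boundedness and independence of the coordinates, $Z=\|\Delta(y_{t-1}-y')\|^2$ satisfies

$$EZ\ge c\|\Delta\|_F^2,\qquad EZ^2\le C\|\Delta\|_F^4.$$

The Paley–Zygmund and triangle inequalities give $P(\|\delta_t\|^2\ge c\|\Delta\|_F^2\mid\mathcal F_{t-2})\ge c$ for all but the first period of the third part. As $\delta_t$ is $\mathcal F_{t-1}$-measurable, Azuma's inequality gives $V\ge cT\|\Delta\|_F^2$ with probability at least $1-e^{-cT}$. A union bound over the candidates, combined with $V\le CL$, proves (3.1). The total failure probability so far is at most $4N^{-2}\le N^{-1}$.

**Step 4: column memberships.** The off-diagonal entries in (3.1) give

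$$\sum_{g,j}q_{gj}\|\hat\theta_{g\hat h_j}-\theta^0_{gh_j^0}\|^2\le CL^{-60}/T^*.\tag{D.1}$$

Choose an anchor $j_h$ in each true column group $h$, and set $\pi(h)=\hat h_{j_h}$. By (D.1), $\|\hat\theta_{g\pi(h)}-\theta^0_{gh}\|\le1/(3M)$ for all $g$ and $h$. Assumption 3 makes $\pi$ injective, so it is a permutation. A node $j\in\mathcal J$ with $\hat h_j\ne\pi(h_j^0)$ would contribute at least $q_j/(4M^2)\ge1/(4M^2T^*)$ to (D.1), which is impossible. ∎

### E Proof of Theorem 2

In this section constants depend only on $H$ and the quantile levels.

**The family.** Choose a smooth function $\kappa$ with compact support in $(-1,1)$ that equals one near each modeled quantile of $f_0$. Put $\vartheta=1/(2\|\kappa'\|_\infty)\le1$. For $|a|\le\vartheta$, let $P_a$ be the law of $\xi+a\kappa(\xi)$, where $\xi\sim f_0$. This transformation is an increasing diffeomorphism of $[-1,1]$, and it shifts each modeled quantile by $a$.

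Outside a fixed compact subinterval of $(-1,1)$, the density of $P_a$ does not depend on $a$. On that subinterval it is bounded below and Lipschitz in $a$. Bounding the Kullback–Leibler divergence by the chi-squared divergence gives

$$\mathrm{KL}(P_a,P_{a'})\le C(a-a')^2.\tag{E.1}$$

Take $\nu_g=g\vartheta/(2G)$ and $\theta_{gh}=\theta_h$ at every level. Here the $\theta_h$ are equally spaced in $[-\vartheta/2,\vartheta/2]$ and indexed so that $\theta_1=-\theta_2=\vartheta/2$. Start from $y_0=0$ and draw $Y_{it}\sim P_{\mu_{it}}$ independently across $i$, where

$$\mu_{it}=\sum_jw_{ij}\theta_{h_j}Y_{j(t-1)}+\nu_{g_i}Y_{i(t-1)}\in[-\vartheta,\vartheta].$$

With an intercept as the only nonzero covariate, (2.1) and Assumptions 1–3 hold for large $M$.

Take a set attaining (2.3) and fix one of its elements. Choose $H$ anchors different from that element and remove them from the set. The remainder $S$ is nonempty and retains at least a fraction $1/(H+1)$ of the original elements. Hence

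$$\operatorname{rk}(W_S)\le(H+1)|S|/T^*.$$

Give the chosen anchors the labels $1,\dots,H$, so that Assumption 4 holds, and fix all other labels outside $S$. On $S$ put $\theta_{h_j}=\vartheta z_j/2$, with $z$ uniform on $\{\pm1\}^S$. Because the anchors' labels are fixed, exact recovery determines $z$.

**Information per period.** To handle the dependence of $y_{t-1}$ on $z$, also reveal a noisy copy $\tilde z$, obtained by flipping each sign independently with probability $1/4$. Given $z$ and the data, the variables $z_j-2\tilde z_j$ are independent, with mean zero and variance 3. Write $\mu_t=\bar\mu_t+r_t$, where $\bar\mu_t$ is a function of $(\tilde z,y_{t-1})$ and

$$r_t=\tfrac\vartheta2W_S\{(z-2\tilde z)\circ y_{t-1,S}\}.$$

Let $\mathcal V$ attain (2.2) for $W_S$. Then $\|r_t\|\le2\sqrt N$ and $E\|P_{\mathcal V}^\perp r_t\|^2\le\|P_{\mathcal V}^\perp W_S\|_F^2$.

We follow the covering argument of Yang and Barron (1999). Take an $N^{-1}$-net $\mathcal N$ of the ball of radius $2\sqrt N$ in $\mathcal V$, with $\log|\mathcal N|\le CL\dim\mathcal V$. As a reference law for $y_t$, use the uniform mixture over $v\in\mathcal N$ of the product laws with parameters $\bar\mu_t+v$, clipped to $[-\vartheta,\vartheta]^N$. Conditional mutual information is at most the expected divergence from this reference law. By (E.1),

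$$I(z;y_t\mid\tilde z,y_1,\dots,y_{t-1})\le\log|\mathcal N|+C\big(E\|P_{\mathcal V}^\perp r_t\|^2+N^{-2}\big)\le CL\operatorname{rk}(W_S).$$

The last step uses $\operatorname{rk}(W_S)\ge N^{-2}$. The total information is therefore at most $CTL|S|/T^*$.

The conditional entropy of $z$ given $\tilde z$ exceeds $0.56|S|$ nats. If some estimator had error probability at most $0.1$, Fano's inequality would bound the entropy given $\tilde z$ and the data by $0.33+0.07|S|\le0.4|S|$. This forces $0.16|S|\le CTL|S|/T^*$, which fails when $c$ is small. ∎

### F Proofs of Propositions 1 and 3

*Proof of Proposition 1.* Singletons give the lower bound. The Cauchy–Schwarz inequality in each row gives $W^\top W\preceq n_{\max}\operatorname{diag}(q_j)$. Put $q=\min(q_{\min},n_{\max}^{-1})$ and shrink each column $j\in S$ by the factor $\sqrt{q/q_j}$. The resulting matrix has operator norm at most one, so its soft rank is $q|S|$. Hence $T^*\le1/q$, and $q\ge N^{-2}$. The final bound follows from $\min(s_l^2,1)\ge s_l^2/\max(1,\|W\|^2)$. ∎

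*Proof of Proposition 3.* Let $z_t\in[-1,1]^m$ be the leaders' responses at time $t-1$. These vectors are independent of the memberships and of the followers' errors at times $1,\dots,T$. Identify a membership vector with its coefficient vector $b\in\{0,1/2\}^m$, and sort these vectors into bins according to $(\lfloor m\langle b,z_t\rangle\rfloor)_{t\le T}$.

There are at most $(m^2+2)^T\le e^{m/9}$ bins for large $m$. With probability at least $1-1/m$, the bin of the true vector $b^0$ therefore has at least $2^me^{-m/9}/m$ members. By Hoeffding's inequality, at most $2^{m+1}e^{-m/8}$ vectors have Hamming distance from $b^0$ outside $[m/4,3m/4]$. So the bin contains a vector $b$ whose distance lies in that range. Choose it as a function of $b^0$ and the $z_t$. Then $u=b-b^0$ satisfies $|\langle u,z_t\rangle|\le1/m$ for all $t$.

A follower who omits leader $l$ has fitted error $(\langle u,z_t\rangle-u_lz_{lt})/(m-1)$. A fitted error $\delta\in[-1,1]$ has expected excess loss $\delta^2/4$. Changing membership $j$ adds $\epsilon=\pm1/2$ to $u_j$. Given $b^0$ and the $z_t$, the resulting change in total loss has mean

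$$\frac{m^2}{4(m-1)^2}\sum_t\Big[\frac{m-1}4z_{jt}^2+2\epsilon z_{jt}\{(m-2)\langle u,z_t\rangle+u_jz_{jt}\}\Big].$$

The second term in the brackets is at most 2 in absolute value. Since $T\ge(\log m)^2$, with probability tending to one $\sum_tz_{jt}^2\ge T/6$ for all $j$. The mean is then at least $cmT$.

The change in loss is a sum of at most $m^3T$ conditionally independent terms, each bounded by $1/m$. By Hoeffding's inequality it is nonpositive with probability at most $e^{-cmT}$. A union bound over $j$ completes the proof. ∎
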